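\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\qed}{\hfill\rule{7pt}{7pt}}
\newenvironment{proof}{\noindent{\bf Proof:}}{\qed\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\last}{\mathrm{last}}
\newcommand{\Rc}{\mathcal{R}^{\rm c}}
\newcommand{\Rd}{\mathcal{R}^{\rm d}}

\title{A minimax method for hedging with bandit feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle

\section{Introduction}
This article determines the minimax regret of hedging with bandit
feedback, for every number of instruments. We solve the problem in
continuous time, following the approach that Freund~\cite{Fre09} took
to NormalHedge~\cite{CFH09}. The solution has a closed form, and it
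carries over to the discrete time adversarial bandit problem with an
error of lower order.

Think of an investor who holds one of $N$ instruments at any moment
and can switch between them as often as she likes at no cost. No
prices are published. All she can observe is her own wealth, so to
learn about an instrument she has to hold it. As in~\cite{Fre09}, the
log prices are It\^{o} processes. We normalize their volatility to one
and leave their drifts to an adversary, who can make them as large as
he likes and can change them in response to the past. The regret
$\bar R^i$ to instrument $i$ is the expected log price of that
instrument at a known horizon $T$, minus the expected log wealth of
the investor.

Our main result is that the smallest value of $\max_i \bar R^i$ that
can be guaranteed is {\em exactly}
\[
\xi_N\sqrt{T},\qquad\mbox{where $\xi_N$ is the largest zero of the
Hermite polynomial }\;
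He_N(u)=(-1)^Ne^{u^2/2}\frac{d^N}{du^N}e^{-u^2/2}.
\]
Thus $\xi_2=1$, $\xi_3=\sqrt3$, $\xi_4=\sqrt{3+\sqrt6}$, and
$\xi_N=2\sqrt N-\Theta(N^{-1/6})$~\cite[Section 6.32]{Sze75}. We call
the optimal strategy HermiteHedge. Like NormalHedge, it solves one
scalar equation to hold a potential constant and takes its weights
proportional to the partial derivatives of that potential. However,
the potential is not a sum over the instruments. It is a product,
evolved under the heat equation.

The same formula tells us how far the investor can favor some
instruments over others. She can guarantee $\bar R^i\le r_i$ for all
$i$ if and only if the polynomial
\[
\exp\Big(-\frac T2\,\frac{d^2}{du^2}\Big)\prod_{i=1}^N(u+r_i)
\]
has no positive zero. For positive $r_i$ this reads $r_1r_2\ge T$ when
$N=2$, and $r_1r_2r_3\ge T(r_1+r_2+r_3)$ when $N=3$.
Lattimore~\cite{Lat15} described the corresponding frontier for
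stochastic bandits up to constant factors.

In discrete time our problem is the adversarial multi-armed bandit of
Auer, Cesa-Bianchi, Freund and Schapire~\cite{ACFS02}. For $T\ge N$
rounds with gains in $[0,1]$ they proved a lower bound of
$\frac1{20}\sqrt{NT}$, and Audibert and Bubeck~\cite{AB10} showed that
$\sqrt{NT}$ is the right order. The best general upper bounds that we
know of have leading term $\sqrt{2NT}$~\cite{LS19,ZL19}. To our
knowledge the optimal constant was not known for any $N\ge2$. We prove
that the minimax regret is
\[
\tfrac12\,\xi_N\sqrt T\;\pm\;O\big(N\ln(eT/N)\big),
\]
with a universal constant in the error term. The relative error tends
to zero whenever $T/N\to\infty$. The minimax regret is therefore
asymptotic to $\frac12\sqrt T$ for two arms, to $\frac12\sqrt{3T}$ for
three arms, and to $\sqrt{NT}$ when $N$ also tends to infinity. By
comparison, the limit of the discrete time game with full information
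has been solved one value of $N$ at a time, reaching $N=4$
in~\cite{BEZ20} and $N=5$ in~\cite{CD26}.

Throughout, the adversary sees the past moves of the investor, and the
maximum over $i$ is outside the expectation. This is the
pseudo-regret of~\cite{AB10}. Our upper bounds apply in particular to
an adversary who must fix all gains in advance. Our lower bounds use
adaptivity, and we do not determine the constant for that weaker
adversary.

\section{Hedging with bandit feedback}
Let $N\ge2$, let $\Delta$ be the probability simplex in $\R^N$, and
write $\one$ for the all-ones vector and $\ve_j$ for the $j$th unit
vector.

In continuous time the investor switches rapidly, and $P^i_t$ is the
fraction of time near $t$ during which she holds instrument $i$. If
that instrument has drift $a^i_t$ and unit volatility, then the gain
$Y^i_t$ that she has collected from it, and her log wealth $G_t$,
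satisfy
\begin{equation}\label{eqn:model}
dY^i_t=P^i_t\,a^i_t\,dt+\sqrt{P^i_t}\,dW^i_t,\qquad G_t=\sum_{i=1}^NY^i_t,
\end{equation}
where $W$ is an $N$ dimensional Wiener process. This is the usual
diffusion model of a bandit, see for example~\cite{BH99}.

Both $P$ and $a$ depend on the past, so we define the model by a
change of measure. Fix a filtered probability space with measure $Q$
that satisfies the usual conditions and carries an $N$ dimensional
Wiener process $B$. A {\em strategy} is a progressively measurable
process $P_t\in\Delta$. A {\em market} is a bounded progressively
measurable process $a_t\in\R^N$. The bound is arbitrary and the
strategy does not depend on it. Put
\[
dY^i_t=\sqrt{P^i_t}\,dB^i_t,\qquad dL_t=L_t\,a_t\cdot dY_t,\qquad Y_0=0,\quad L_0=1,
\]
and let $Q^a$ be the measure with density $L_T$. By Girsanov's
theorem, (\ref{eqn:model}) holds under $Q^a$. The regret to instrument
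$i$ is
\[
\bar R^i=\E^a\Big[\int_0^Ta^i_t\,dt-G_T\Big]
=\E^a\int_0^T\big(a^i_t-P_t\cdot a_t\big)\,dt .
\]
To treat unequal guarantees we give instrument $i$ a head start $x_i$,
and define the value of the game as
\[
\Rc(T,x)=\inf_P\,\sup_a\,\max_i\,\big(x_i+\bar R^i\big).
\]

In discrete time there are $T$ rounds. In round $t$ the adversary, who
knows the past and may randomize, picks a gain vector
$g_t\in[-1,1]^N$. At the same time the investor draws an index $A_t$
from a distribution that depends on her past observations. She then
observes and collects $g_t^{A_t}$. The regret is
$\bar R^i=\E\sum_t(g^i_t-g^{A_t}_t)$, and $\Rd(T,x)$ is defined in the
same way as $\Rc(T,x)$. Gains in $[0,1]$ correspond to halving all
regrets.

\section{HermiteHedge}
Let $D=\sum_i\partial/\partial y_i$. Our potential is the following
polynomial in $y\in\R^N$ and the remaining time $s>0$:
\begin{equation}\label{eqn:F}
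F(s,y)=e^{-sD^2/2}\prod_{i=1}^Ny_i
=\sum_{M}(-s)^{|M|}\prod_{i\text{ not covered by }M}y_i .
\end{equation}
The sum is over all matchings $M$, that is, sets of disjoint pairs in
$[N]=\{1,\ldots,N\}$. The two expressions agree because $D^2/2$ acts
as $\sum_{i<j}\partial^2/\partial y_i\partial y_j$ on polynomials that
are affine in each variable.

For $S\subseteq[N]$ let $F_S$ be the same polynomial formed from the
indices outside $S$, so that $F_\emptyset=F$ and $F_{[N]}=1$. For
$i\notin S$ we have
\begin{equation}\label{eqn:rec}
\frac{\partial F_S}{\partial y_i}=F_{S\cup i},\qquad
F_S=y_iF_{S\cup i}-s\sum_{k\notin S\cup i}F_{S\cup\{i,k\}}
=y_iF_{S\cup i}-s\,DF_{S\cup i}.
\end{equation}
The second identity sorts the matchings by the partner of $i$. We
write $F_i$ and $F_{ij}$ for the partial derivatives of $F$ in $y$.
Thus $F_i=F_{\{i\}}$, $F_{ij}=F_{\{i,j\}}$ for $i\neq j$, and
$F_{ii}=0$.

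For $x\in\R^N$ define
\begin{equation}\label{eqn:U}
U(s,x)=\mbox{the largest real $u$ for which }F(s,u\one-x)=0,
\qquad
p_i(s,x)=\frac{F_i}{\sum_jF_j}\bigg|_{y=U(s,x)\one-x}.
\end{equation}
Lemma~\ref{lem:root} shows that these are well defined and that
$p_i>0$. As $F(s,u\one)=s^{N/2}He_N(u/\sqrt s)$, we have
$U(s,0)=\xi_N\sqrt s$.

HermiteHedge maintains estimates $\hat X^i_t$ of the log prices,
starting from $\hat X_0=x$. In continuous time it is defined by
\begin{equation}\label{eqn:algc}
P^i_t=p_i(T-t,\hat X_t),\qquad d\hat X^i_t=\frac{dY^i_t}{P^i_t}.
\end{equation}
In round $t$ of the discrete time game it sets $s=T-t+4N$, draws $A_t$
from the distribution $q$ below, and updates its estimates:
\begin{equation}\label{eqn:algd}
q_j=\Big(1-\frac{2N}s\Big)p_j(s,\hat X_{t-1})+\frac2s,\qquad
\hat X_t=\hat X_{t-1}+\frac{g_t^{A_t}}{q_{A_t}}\,\ve_{A_t}.
\end{equation}

\section{Analysis}
Unless stated otherwise, $F_S$ and its derivatives are evaluated at
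$y=U(s,x)\one-x$. Subscripts on $U$ denote derivatives in $x$, and
$\dot U=\partial U/\partial s$.

\begin{lemma}\label{lem:root}
The function $U$ is well defined and smooth for $s>0$, and $F_S>0$ for
every $S\ne\emptyset$. Moreover $\nabla U=p$,
$U(s,x+c\one)=U(s,x)+c$, and
\[
\max_ix_i<U(s,x)\le\max_ix_i+\xi_N\sqrt s .
\]
\end{lemma}

\begin{proof}
Each $F_S(s,u\one-x)$ is a monic polynomial in $u$. Put
$u_{[N]}=-\infty$. We show by downward induction on $|S|$ that for
$S\neq[N]$ this polynomial has a largest real zero $u_S$, and that
$u_S>u_{S\cup i}$ for all $i\notin S$. This is clear if $|S|=N-1$. For
smaller $S$, evaluate~(\ref{eqn:rec}) at $u=u_{S\cup i}$. There
$F_{S\cup i}=0$, and every $F_{S\cup\{i,k\}}$ is positive by
induction. So $F_S<0$ at that point, and $F_S$ has a larger zero. It
follows that $U=u_\emptyset$ exists and that $F_S>0$ at $u=U$ for all
$S\ne\emptyset$. In particular $y_i=F_{[N]\setminus i}>0$.

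Since $DF=\sum_iF_i>0$, the implicit function theorem continues this
zero smoothly to nearby $(s,x)$, where the $F_S$ with $S\ne\emptyset$
remain positive. The continued zero is still the largest one, because
$F(s,y+c\one)=\sum_Sc^{|S|}F_S(s,y)>0$ for $c>0$. Implicit
differentiation gives $U_i=F_i/DF=p_i$. The translation property holds
by definition. Together with the monotonicity of $U$ in $x$ it gives
the upper bound.
\end{proof}

It is convenient to normalize the second derivatives of $U$ by setting
\[
m_{ij}=\frac{U_{ij}}{p_ip_j}.
\]
Differentiating $\sum_ip_i=1$ shows that $\sum_ip_im_{ij}=0$. The next
lemma is the reason for our choice of potential.

\begin{lemma}\label{lem:pde}
For all $i$ and $j$,
\begin{equation}\label{eqn:m}
m_{ij}=\frac{DF_i}{F_i}+\frac{DF_j}{F_j}-2\dot U-\frac{F_{ij}}{F_i\,p_j},
\end{equation}
and $U$ solves the equation
\begin{equation}\label{eqn:pde}
\dot U=\frac12\sum_{i=1}^N\frac{U_{ii}}{U_i}=\frac12\sum_{i=1}^Np_im_{ii}.
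\end{equation}
\end{lemma}

\begin{proof}
By~(\ref{eqn:F}), $\partial F/\partial s=-\frac12D^2F$. Differentiating
$F(s,U\one-x)=0$ in $s$ therefore gives $2\dot U=D^2F/DF$.
Differentiating $p_i\,DF=F_i$ in $x_j$ gives
\[
U_{ij}\,DF+p_i\,(p_j\,D^2F-DF_j)=p_j\,DF_i-F_{ij}.
\]
Dividing by $p_ip_j\,DF$ yields~(\ref{eqn:m}). Now use $F_{ii}=0$:
\[
\sum_ip_im_{ii}=2\sum_i\frac{DF_i}{DF}-2\dot U
=\frac{2D^2F}{DF}-2\dot U=2\dot U .
\]
\end{proof}

\begin{lemma}\label{lem:bounds}
For every $j$,
\[
\frac1{p_j}\le1+\frac{y_j^2}{s},\qquad
0<m_{jj}\le\frac2{\sqrt{sp_j}},\qquad
|U_{jjj}|\le\frac{12p_j^2}{s}.
\]
Consequently $0<\dot U\le\sqrt{N/s}$.
\end{lemma}

\begin{proof}
Rolle's theorem, applied to $e^{\pm u/c}f(u)$, shows that the operators
$1\pm c\,d/du$ preserve the class of monic polynomials $f$ of a given
degree with only real zeros. This class is closed, so it is also
preserved by
$\exp(-\frac s2\,d^2/du^2)=\lim_n(1-\frac s{2n}\,d^2/du^2)^n$. Hence
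$F_j(s,u\one-x)$ has real zeros $\mu_1,\ldots,\mu_{N-1}$. They do not
depend on $x_j$, and they are smaller than $U$ by the proof of
Lemma~\ref{lem:root}.

Let $\Theta_n=\sum_k(U-\mu_k)^{-n}$, so that
$\partial\Theta_n/\partial x_j=-np_j\Theta_{n+1}$. As $F=0$,
Equation~(\ref{eqn:rec}) gives $U-x_j=s\,DF_j/F_j=s\Theta_1$.
Differentiating three times in $x_j$ we get
\[
\frac1{p_j}=1+s\Theta_2,\qquad
U_{jj}=2sp_j^3\Theta_3,\qquad
U_{jjj}=12s^2p_j^5\Theta_3^2-6sp_j^4\Theta_4 .
\]
The three bounds follow from $\Theta_2\le\Theta_1^2$ and from
$\Theta_n\le\Theta_2^{n/2}\le(sp_j)^{-n/2}$ for $n\ge2$. Finally,
(\ref{eqn:pde}) gives $\dot U\le\sum_j\sqrt{p_j/s}\le\sqrt{N/s}$.
\end{proof}

To show that no strategy does better we need the convexity of $U$, in
a quantitative form. We get it by expressing $U$ as the top eigenvalue
of a weighted tree. Fix an index $l$. The vertices of the tree are the
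sequences $v$ of distinct indices that begin with $l$. Two sequences
are adjacent, $v\sim v'$, if one extends the other by a single index.
Write $|v|$ for the length of $v$, $\last(v)$ for its last index, and
$F_v$ for $F_S$ where $S$ is the set of indices in $v$. For a
probability vector $\tilde w$ on the vertices, define its {\em
marginal} $\tilde p\in\Delta$ and its energy by
\[
\tilde p_i=\sum_{v:\,\last(v)=i}\tilde w_v,\qquad
\mathcal E(\tilde w)=2\sum_{v\sim v'}\sqrt{\tilde w_v\tilde w_{v'}},
\]
where each edge is counted once. Let $w=w(x)$ be the positive
probability vector with $w_v$ proportional to $s^{|v|}F_v^2$, and let
$c_{vv'}=\sqrt{s\,w_vw_{v'}}$.

\begin{lemma}\label{lem:tree}
For every probability vector $\tilde w$ with marginal $\tilde p$,
\begin{equation}\label{eqn:ground}
U(s,x)-\tilde p\cdot x-\sqrt s\,\mathcal E(\tilde w)
=\sum_{v\sim v'}c_{vv'}
\Big(\sqrt{\tilde w_v/w_v}-\sqrt{\tilde w_{v'}/w_{v'}}\Big)^2 .
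\end{equation}
The marginal of $w$ is $p$. For every $z\in\R^N$, with $\partial_z$
denoting the derivative in $x$ along $z$,
\begin{equation}\label{eqn:hess}
\sum_{i,j}U_{ij}z_iz_j=\frac12\sum_{v\sim v'}c_{vv'}
\big(\partial_z\ln w_v-\partial_z\ln w_{v'}\big)^2 ,
\end{equation}
and this is positive unless $z$ is a multiple of $\one$.
\end{lemma}

\begin{proof}
Apply~(\ref{eqn:rec}) with $i=\last(v)$ and with $S$ the set of the
other indices in $v$. Using $F_\emptyset=0$ when $v$ is the root, we
obtain
\begin{equation}\label{eqn:eigen}
y_{\last(v)}\sqrt{w_v}=\sqrt s\sum_{v':\,v'\sim v}\sqrt{w_{v'}}.
\end{equation}
Expand the squares in~(\ref{eqn:ground}). The cross terms give
$-\sqrt s\,\mathcal E(\tilde w)$. By~(\ref{eqn:eigen}), the other
terms give $\sum_v\tilde w_vy_{\last(v)}=U-\tilde p\cdot x$. This
proves~(\ref{eqn:ground}).

Fix $\tilde w=w(x)$ and evaluate the left side of~(\ref{eqn:ground})
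at a variable point $x'$. It is nonnegative and vanishes at $x'=x$, so
its gradient vanishes there. Thus the marginal of $w(x)$ is
$\nabla U=p$, and $\sqrt s\,\mathcal E(w)=U-p\cdot x$.

Next take $\tilde w=w(x')$ with $x'=x+\epsilon z$. The left side
of~(\ref{eqn:ground}) becomes
$U(s,x)-U(s,x')-\nabla U(s,x')\cdot(x-x')$. Comparing the terms of
order $\epsilon^2$ gives~(\ref{eqn:hess}). If~(\ref{eqn:hess})
vanishes then $\partial_z\ln w_v$ is constant on the tree, and the
constant is zero because $\sum_vw_v=1$. Then~(\ref{eqn:eigen}) gives
$0=\partial_zy_i=p\cdot z-z_i$ for every $i$.
\end{proof}

The adversary will work with the concave conjugate of $U$,
\[
V(s,\pi)=\inf_{x\in\R^N}\big(U(s,x)-\pi\cdot x\big),\qquad\pi\in\Delta,
\]
and with the directions $d_j=(p_im_{ij})_{i=1}^N$, which are tangent
to $\Delta$.

\begin{lemma}\label{lem:dual}
The map $x\mapsto p(s,x)$ is a diffeomorphism from $\R^N/\R\one$ onto
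the interior of $\Delta$, and $V$ is smooth for $s>0$ and $\pi$ in
that interior. We have $V(s,\pi)=\sqrt s\,V(1,\pi)$ and
$0\le V(s,\pi)\le\xi_N\sqrt s\le2\sqrt{Ns}$. At $\pi=p(s,x)$,
\[
V=U-p\cdot x=2s\dot U,\qquad
\frac{\partial V}{\partial s}=\dot U,\qquad
\frac{d^2}{d\zeta^2}V(s,p+\zeta d_j)\Big|_{\zeta=0}=-m_{jj}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:root},
$U-\pi\cdot x\ge(\min_i\pi_i)(\max_ix_i-\min_ix_i)$. So $V\geq0$, and
for interior $\pi$ the infimum is attained, at a point where
$p(s,x)=\pi$. By Lemma~\ref{lem:tree} and the inverse function
theorem, this point is unique modulo $\one$ and is smooth in
$(s,\pi)$. Taking $x=0$ shows that $V\le\xi_N\sqrt s$.

By~(\ref{eqn:F}), $U(s,x)=\sqrt s\,U(1,x/\sqrt s)$. This gives the
scaling of $V$ and the identity $U-p\cdot x=2s\dot U$, hence also
$\partial V/\partial s=V/(2s)=\dot U$. In particular
$\xi_N=2\dot U(1,0)\le2\sqrt N$.

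The gradient of $V$ along $\Delta$ at $p(s,x)$ is $-x$. Moving $x$
with velocity $\ve_j/p_j$ moves $p$ with velocity $d_j$. So the second
derivative of $V$ along $d_j$ is $-d_j\cdot\ve_j/p_j=-m_{jj}$.
\end{proof}

In view of this lemma we can regard $m_{ij}$, $d_j$ and $\dot U$ as
smooth functions of $(s,p)$. The last lemma controls $V$ along steps
of finite size, even close to the boundary of $\Delta$. Define
\[
\kappa_j=8\sqrt{N/s}+\frac4{\sqrt{sp_j}} .
\]
Lemma~\ref{lem:bounds} and the inequality $\sum_j\sqrt{p_j}\le\sqrt N$
give
\begin{equation}\label{eqn:kappa}
\frac{m_{jj}}2\le\frac{\kappa_j}4,\qquad
\frac12\sum_jp_jm_{jj}\kappa_j\le\frac{12N}s .
\end{equation}

\begin{lemma}\label{lem:step}
Let $p=p(s,x)$. Then $|m_{ij}|\le\kappa_j$ for all $i$ and $j$. If
$|\zeta|\kappa_j<1$ then $p+\zeta d_j$ is in the interior of $\Delta$
and
\[
V(s,p+\zeta d_j)\ \ge\ V(s,p)-\zeta\,d_j\cdot x
-\frac{\zeta^2m_{jj}}{2(1-|\zeta|\kappa_j)} .
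\]
\end{lemma}

\begin{proof}
Root the tree at an index $l$ with $p_l\ge1/N$, so that
$m_{ll}\le2\sqrt{N/s}$. Let $z=\ve_j/p_j$ and
$\phi_v=\partial_z\ln w_v$. We first show that $|\phi_v|\le\kappa_j$.

For $S\ne\emptyset$ and $i\notin S$ let
$\tau(S,i)=F_{S\cup i}/F_S>0$. By~(\ref{eqn:rec}),
\[
\frac1{\tau(S,i)}=y_i-s\sum_{k\notin S\cup i}\tau(S\cup i,k).
\]
Downward induction on $|S|$ now shows that $\tau(S',i)\le\tau(S,i)$
whenever $S\subseteq S'$ and $i\notin S'$. Indeed, passing from $S$ to
$S'$ removes positive terms from the sum and does not increase the
remaining ones.

We have $\phi_v=2(\alpha_v-\sum_{v'}w_{v'}\alpha_{v'})$, where
\[
\alpha_v=\partial_z\ln F_v=\sum_{k\notin v}\tau(v,k)-\frac{\tau(v,j)}{p_j},
\]
and the last term is absent if $j$ occurs in $v$. Every $v$ contains
$l$. Using the monotonicity of $\tau$ and~(\ref{eqn:m}),
\[
0\le\sum_{k\notin v}\tau(v,k)\le\frac{DF_l}{F_l}
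=\frac{m_{ll}}2+\dot U\le2\sqrt{N/s}.
\]
The matrix $(m_{ij})$ is positive semidefinite by~(\ref{eqn:hess}), so
for $j\notin v$ we similarly get
\[
0\le\frac{\tau(v,j)}{p_j}\le\frac{F_{lj}}{F_l\,p_j}
=\frac{m_{ll}+m_{jj}}2-m_{lj}\le m_{ll}+m_{jj}
\le2\sqrt{N/s}+\frac2{\sqrt{sp_j}} .
\]
Hence all the $\alpha_v$ lie in an interval of length $\kappa_j/2$,
and $|\phi_v|\le\kappa_j$.

Differentiating the marginal of $w$ along $z$ gives
$\sum_{v:\,\last(v)=i}w_v\phi_v=p_im_{ij}$. Thus $m_{ij}$ is an
average of values of $\phi$, and $|m_{ij}|\le\kappa_j$. It also
follows that $\tilde w_v=w_v(1+\zeta\phi_v)$ is a positive probability
vector with marginal $\tilde p=p+\zeta d_j$. For this $\tilde w$ the
right side of~(\ref{eqn:ground}) is at most
\[
\frac{\zeta^2}{4(1-|\zeta|\kappa_j)}\sum_{v\sim v'}c_{vv'}(\phi_v-\phi_{v'})^2
=\frac{\zeta^2m_{jj}}{2(1-|\zeta|\kappa_j)},
\]
by~(\ref{eqn:hess}). On the other hand
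$V(s,\tilde p)\ge\sqrt s\,\mathcal E(\tilde w)$, because the left side
of~(\ref{eqn:ground}) is nonnegative at every point of $\R^N$. These
two inequalities and $V(s,p)=U-p\cdot x$ prove the lemma.
\end{proof}

We can now solve the continuous time game.

\begin{theorem}\label{thm:cont}
For all $N\ge2$, $T>0$ and $x\in\R^N$,
\[
\Rc(T,x)=U(T,x),
\]
and HermiteHedge attains this value. In particular, the minimax regret
is $\xi_N\sqrt T$, and there is a strategy with $\bar R^i\le r_i$ for
all $i$ in all markets if and only if $U(T,-r)\le0$.
\end{theorem}

\begin{proof}
{\em Upper bound.} Equation~(\ref{eqn:algc}) reads
$d\hat X^i_t=p_i(T-t,\hat X_t)^{-1/2}dB^i_t$. On each interval
$[0,T']$ with $T'<T$ its coefficients are smooth and, by
Lemmas~\ref{lem:root} and~\ref{lem:bounds}, grow at most linearly. So
it has a unique strong solution on $[0,T)$. By It\^{o}'s formula
and~(\ref{eqn:pde}),
\[
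dU(T-t,\hat X_t)=\sum_ip_i\,d\hat X^i_t
+\Big(\frac12\sum_i\frac{U_{ii}}{p_i}-\dot U\Big)dt=dG_t .
\]
Therefore $\hat X^i_t\le U(T-t,\hat X_t)=U(T,x)+G_t$.

Under $Q^a$ we have $d\hat X^i_t=a^i_t\,dt+(P^i_t)^{-1/2}dW^i_t$. The
drift is bounded and the diffusion coefficient grows linearly, so
$\hat X$ has bounded second moments on $[0,T']$ and the stochastic
integral is a martingale there. Taking expectations,
\[
x_i+\E^a\int_0^{T'}(a^i_t-P_t\cdot a_t)\,dt\le U(T,x).
\]
Letting $T'\to T$ gives $x_i+\bar R^i\le U(T,x)$.

\medskip\noindent
{\em Lower bound.} Fix a strategy $P$ and $\delta>0$. We construct $N$
markets, one for each instrument, and draw one of them from the prior
$\pi_0=p(T,x)$. Define the following functions of $(s,p)$:
\[
\chi_j=\frac1{1+\delta\kappa_j},\qquad
b_j=\frac12\chi_j^2m_{jj},\qquad
a_{(i)}^j=\chi_jm_{ij}-b_j .
\]
They are smooth, and they are bounded by Lemma~\ref{lem:step}. Under
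$Q$, solve
\[
dL^i_t=L^i_t\;a_{(i)}(T-t,\pi_t)\cdot dY_t,\qquad L^i_0=1,\qquad
\pi^i_t=\frac{\pi^i_0L^i_t}{\bar L_t},\qquad
\bar L_t=\sum_k\pi^k_0L^k_t .
\]
In the variables $\ln L^i$ this system has bounded coefficients that
are locally Lipschitz, uniformly on each $[0,T']$. It therefore has a
unique solution on $[0,T)$. Market $i$ is the bounded process
$a_{(i)}(T-t,\pi_t)$, and $L^i$ is its density process. Let $\rho_i$
be the regret to instrument $i$ in market $i$.

Let $\bar\E$ denote expectation under the mixture of these markets,
whose density process is $\bar L$. From here on all functions are
evaluated at $(T-t,\pi_t)$. Since $\sum_i\pi^i_ta_{(i)}=-b$, we have
$d\bar L=-\bar L\,b\cdot dY$. Girsanov's theorem and It\^{o}'s formula
give
\[
d\pi_t=\sum_j\chi_j\sqrt{P^j_t}\;d_j\;d\bar W^j_t ,
\]
where $\bar W$ is a Wiener process under the mixture. By
Lemma~\ref{lem:dual}, the drift of $V(T-t,\pi_t)$ is
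$-(\dot U+P_t\cdot b)$. Both $V$ and the time integral of this drift
are bounded, so the local martingale part is a martingale. As $V\to0$
when $t\to T$,
\begin{equation}\label{eqn:Vint}
V(T,\pi_0)=\bar\E\int_0^T\big(\dot U+P_t\cdot b\big)\,dt .
\end{equation}
The average regret is
\[
\sum_i\pi^i_0\rho_i
=\bar\E\int_0^T\sum_i\pi^i_t\big(a^i_{(i)}-P_t\cdot a_{(i)}\big)dt
=\bar\E\int_0^T\Big(\sum_i\pi^i_t\big(\chi_i-\tfrac12\chi_i^2\big)m_{ii}
+P_t\cdot b\Big)dt .
\]
Subtract this from~(\ref{eqn:Vint}). The terms that contain the
strategy cancel, and by~(\ref{eqn:pde}) we are left with
\[
V(T,\pi_0)-\sum_i\pi^i_0\rho_i
=\bar\E\int_0^T\frac12\sum_i\pi^i_tm_{ii}(1-\chi_i)^2\,dt
\le\int_0^T\min\Big\{\sqrt{\frac Ns},\ \frac{12\delta N}s\Big\}\,ds .
\]
The inequality uses $(1-\chi_i)^2\le\min\{1,\delta\kappa_i\}$,
Lemma~\ref{lem:bounds} and~(\ref{eqn:kappa}). The right side tends to
zero with $\delta$. Since
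$\max_i(x_i+\rho_i)\ge\pi_0\cdot x+\sum_i\pi^i_0\rho_i$ and
$\pi_0\cdot x+V(T,\pi_0)=U(T,x)$, we conclude that
$\Rc(T,x)\ge U(T,x)$.
\end{proof}

\section{Discrete time}
Both halves of the argument can be repeated one round at a time. A
round that is played with time $s$ remaining introduces an error of
order $N/s$.

\begin{theorem}\label{thm:disc}
For all integers $T\ge N\ge2$ and all $x\in\R^N$,
\[
\big|\Rd(T,x)-U(T,x)\big|\le135\,N\ln(eT/N),
\]
and the strategy~(\ref{eqn:algd}) achieves the upper bound. In
particular, the minimax regret for gains in $[0,1]$ is within
$68N\ln(eT/N)$ of $\frac12\xi_N\sqrt T$.
\end{theorem}

\begin{proof}
{\em Upper bound.} Consider round $t$, and condition on the past and
on $g=g_t$. Let $s=T-t+4N$, and evaluate $p$, $U$ and the derivatives
of $U$ at $(s,\hat X_{t-1})$. As $s\ge4N$, we have $\dot U\le1/2$ and
\[
q_j\ge\frac{p_j}2+\frac2s\ge2\sqrt{p_j/s},\qquad
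\frac{p_j}{q_j}\le1+\frac{4N}s\le2,\qquad
p\cdot g\le q\cdot g+\frac{4N}s .
\]
By Lemma~\ref{lem:bounds}, the function $p_j^{-1/2}$ is Lipschitz in
$x_j$ with constant $s^{-1/2}$. If $A_t=j$ then $\hat X^j$ moves by at
most $1/q_j$, so along this move $p_j^{-1/2}$ changes by at most half
of its initial value. The $j$th weight thus stays below $4p_j$, and
$|U_{jjj}|$ stays below $192p_j^2/s$. Taylor's theorem
and~(\ref{eqn:pde}) give
\[
\E\,U(s,\hat X_t)
\le U+p\cdot g+\sum_j\frac{U_{jj}}{2q_j}+\sum_j\frac{32p_j^2}{s\,q_j^2}
\le U+\dot U+q\cdot g+\frac{(4+2+128)N}s .
\]
By the definition of $V$ and Lemma~\ref{lem:dual},
\[
U(s+1,\hat X_{t-1})\ge p\cdot\hat X_{t-1}+V(s+1,p)
=U+\big(\sqrt{1+1/s}-1\big)\,2s\dot U\ge U+\dot U-\frac1{8s}.
\]
Hence $\E\,U(s,\hat X_t)\le U(s+1,\hat X_{t-1})+q\cdot g+135N/s$.

Here $q\cdot g$ is the expected gain of the investor in this round. We
sum over the rounds, and use $\hat X^i_T\le U(4N,\hat X_T)$ and
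$\E\hat X^i_T=x_i+\E\sum_tg^i_t$, to get
\[
x_i+\bar R^i\le U(T+4N,x)+135N\sum_{s=4N}^{T+4N-1}\frac1s .
\]
Integrating $\dot U\le\sqrt{N/s}$ gives $U(T+4N,x)\le U(T,x)+4N$. The
sum is at most $\frac18+\ln\frac{5T}{4N}\le\frac12+\ln\frac TN$. This
proves the upper bound.

\medskip\noindent
{\em Lower bound.} We define $N$ adversaries and draw the index $I$ of
one of them from the prior $p(T,x)$. All of them keep track of the
posterior distribution $\pi$ of $I$ given the moves and observations
of the investor. The update below shows that $\pi$ is a function of
these moves and observations alone, and that it stays in the interior
of $\Delta$.

Suppose that $s$ rounds remain, including the current one, and
evaluate all functions at $(s,\pi)$. Call instrument $j$ {\em active}
if $\kappa_j\le1/4$. If $j$ is not active, every adversary gives it
gain $0$, and we put $b_j=0$. If $j$ is active, we put
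\[
b_j=\tfrac12m_{jj}(1+2\kappa_j),
\]
and adversary $i$ gives it an independent random gain in $\{-1,1\}$
with mean $m_{ij}-b_j$. This is possible because $|m_{ij}|\le1/4$ by
Lemma~\ref{lem:step}, and $b_j\le\frac38\kappa_j\le\frac3{32}$
by~(\ref{eqn:kappa}). In both cases the mean gain of instrument $j$,
averaged over $I\sim\pi$, is $-b_j$.

Condition on the past moves and observations, and on the current move
being $j$. Let $\pi'$ be the new posterior. We claim that
\begin{equation}\label{eqn:info}
\E\,V(s,\pi')\ge V(s,\pi)-b_j .
\end{equation}
If $j$ is not active then $\pi'=\pi$. Otherwise, after the gain
$\gamma\in\{-1,1\}$ is observed, Bayes' rule gives
\[
\pi'=\pi+\zeta d_j,\qquad\zeta=\frac\gamma{1-\gamma b_j}.
\]
The value $\gamma$ has probability $(1-\gamma b_j)/2$. So $\E\zeta=0$,
$\E\zeta^2=1/(1-b_j^2)$ and $|\zeta|\le1.11$. By Lemma~\ref{lem:step},
and as $b_j^2\le0.04\kappa_j$,
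\[
V(s,\pi)-\E\,V(s,\pi')
\le\frac{m_{jj}}{2(1-b_j^2)(1-1.11\kappa_j)}
\le\frac{m_{jj}}{2(1-1.15\kappa_j)}\le b_j ,
\]
where the last step uses $\kappa_j\le1/4$. This
proves~(\ref{eqn:info}).

Now let $s>N$, so that $\dot U\le1$. The scaling of $V$, the identity
$V=2s\dot U$ and the inequality
$\sqrt{1-1/s}\ge1-\frac1{2s}-\frac1{2s^2}$ turn~(\ref{eqn:info}) into
\begin{equation}\label{eqn:drop}
V(s,\pi)-\E\,V(s-1,\pi')\le\dot U+b_j+\frac1s .
\end{equation}
Under adversary $i$, instrument $i$ has mean gain
$\frac12m_{ii}(1-2\kappa_i)$ if it is active and $0$ otherwise. Either
way its mean gain is at least $\frac12m_{ii}(1-4\kappa_i)$.
By~(\ref{eqn:pde}) and~(\ref{eqn:kappa}), the conditional regret to
$I$ in this round satisfies
\begin{equation}\label{eqn:round}
\E\big[g^I-g^j\big]\ge\frac12\sum_i\pi_im_{ii}(1-4\kappa_i)+b_j
\ge\dot U+b_j-\frac{48N}s .
\end{equation}
Comparing~(\ref{eqn:drop}) and~(\ref{eqn:round}), we see that whatever
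the investor does, her expected regret to $I$ in this round is at
least the expected decrease of $V$, minus $49N/s$.

In the last $N$ rounds no instrument is active and all gains are zero.
Summing over $s=T,\ldots,N+1$ and using $V(N,\cdot)\le2N$, we get
\[
\E\Big[x_I+\sum_t\big(g^I_t-g^{A_t}_t\big)\Big]
\ge p(T,x)\cdot x+V\big(T,p(T,x)\big)-2N-49N\ln\frac TN .
\]
The first two terms on the right add up to $U(T,x)$. So for some $i$,
adversary $i$ forces $x_i+\bar R^i\ge U(T,x)-49N\ln(eT/N)$.
\end{proof}

\section{References}
The stochastic calculus that we use can be found in~\cite{RY99}. The
continuous time framework of~\cite{Fre09} was developed further, for
full information, in~\cite{HLP22}. Ying~\cite{Yin24} analyzes
exponential weights for bandits in continuous time, and Kobzar and
Kohn~\cite{KK22} use a differential equation to find the leading term
for a symmetric stochastic bandit with two arms.

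Several of our ingredients are standard. Importance weighting and
uniform exploration come from~\cite{ACFS02}. The sum
$\sum_iU_{ii}/U_i$ is the familiar second order term in the analysis
of potential based bandit algorithms~\cite{AB10,ALT15}. Using the
posterior as the state of a game goes back to Aumann and
Maschler~\cite{AM95}. Its connection with regret and with conjugate
potentials is developed, for upper bounds, in~\cite{RV16,LS19,ZL19}.
The polynomial $F$ is the weighted matching polynomial of the complete
graph. Its recursion, the reality of its zeros and its relation to the
Hermite polynomials appear in Heilmann and Lieb~\cite{HL72}, and the
tree in Lemma~\ref{lem:tree} is Godsil's path tree~\cite{God81}. What
is new here is that the largest zero of this polynomial
solves~(\ref{eqn:pde}) and is the value of the bandit game.

\begingroup
\renewcommand{\section}[2]{}
\endgroup

\end{document}
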